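# Neural Generative Distributional Regression with Two Noise Draws per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional distribution can be learned by fitting a neural generator $g(X,U)$ to a simulated energy loss. With $m$ noise draws per observation, the oracle inequality of Chai, Fan and Gu (2026) contains a Monte Carlo term $\sqrt{\delta_s/m}$, where $\delta_s$ is the stochastic error. It gives the regression rate only when $m\gtrsim 1/\delta_s$. We show that a penalty computed from the same draws yields a stronger inequality under the same conditions. In their hierarchical composition model, two draws then attain the full rate, adaptively. For compositional generators that are non-monotone or vector valued, the Monte Carlo term falls to $(nm)^{-1/2}$ up to logarithms, which matches a lower bound for black-box selection. A second estimator removes the term for every bounded conditional distribution, at the price of a discrete search.

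## 1 Introduction

Prediction intervals, risk measures and many other statistical targets depend on the whole law of a response $Y$ given a covariate $X$. Generative distributional regression represents this law by $g(X,U)$, where $U$ is artificial noise. Training $g$ with the energy score, known as engression (Shen and Meinshausen, 2025), requires neither a likelihood nor an adversary. It does require simulation, because the score is an expectation over $U$.

Chai, Fan and Gu (2026, Theorem 4.1) quantified the effect of this simulation. With $m=m_1m_2$ draws per observation, arranged in $m_1$ batches of size $m_2$, their estimator satisfies
$$\|F_{\hat g}-F^\star\|_2^2\lesssim \delta_a+\delta_s+\sqrt{\delta_s/m}+\delta_{\rm opt}.\tag{1.1}$$
Here $\delta_a$, $\delta_s$ and $\delta_{\rm opt}$ are the approximation, stochastic and optimization errors. Batches of size two are allowed, but the total number of draws must grow polynomially in $n$ before the third term is negligible. The difficulty is that many different networks generate the same law, and their simulation errors need not cancel.

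This paper reduces the third term and then removes it. The findings are as follows.

- A penalized minimizer of the same loss satisfies an oracle inequality that implies (1.1). Its Monte Carlo term is small when the comparison network is well approximated by narrower networks, or is nearly monotone and Lipschitz in the noise.
- In the model for which Chai et al. require $m\gtrsim n^{2\gamma/(2\gamma+1)}$, this estimator attains the rate $(\log n/n)^{2\gamma/(2\gamma+1)}$ with $m=2$. For general compositional generators, it improves the known two-draw exponent at every smoothness level.
- The first of these two gains has the best possible order among rules that evaluate each candidate generator at $m$ noise values per observation.
- If the optimizer may also re-index two fixed draws by an integer, then the bound $\delta_a+\delta_s+\delta_{\rm opt}$ is attained with no structural assumption.

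### 1.1 Related Works

**Theory for engression.** The closest result is (1.1), and we follow its separation of sampling error from simulation error. Huang, Xu and Zhu (2026) and Chen, Guo and Shen (2026) allow vector responses and fixed $m$. They obtain the excess risk $n^{-\gamma/(2\gamma+1)}$, up to logarithms, for Hölder and compositional generators with dimension-adjusted smoothness $\gamma$.

**Monotone generators.** Identifying a scalar generator through monotonicity is an established idea. Shen et al. (2022) use the check loss at random levels with a crossing penalty, and Kuang et al. (2026) prove fast rates for that loss. The preprint arXiv:2612.09302 builds monotonicity into the architecture and gives bounds for sampled kernel scores. Our oracle inequality keeps the unconstrained network class and needs no margin condition on the true law. Lemma A.3 is related to the comparison between $W_2$ and $\dot H^{-1}$ in Peyre (2018).

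**Multiscale penalties.** For a fixed class with a finite entropy integral, a parametric simulation error is classical (Pakes and Pollard, 1989). We obtain this effect inside a growing network class by combining variance penalization (Maurer and Pontil, 2009) with chained complexity penalties (Audibert and Bousquet, 2007; Asadi and Abbe, 2020). Our lower bound uses the second-moment method familiar from uniformity testing (Paninski, 2008).

**Integration by optimization.** The second estimator draws on counting by hashing (Stockmeyer, 1983; Ermon et al., 2013), the Poisson functional representation (Li and El Gamal, 2018), and two-point sampling (Chor and Goldreich, 1989).

### 1.2 Organization and Notations

Section 2 describes the setting, Section 3 the estimators, and Section 4 the results. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_\pm=\max\{\pm a,0\}$. The Euclidean norm is $|\cdot|$. For a generator, $\|g\|_2^2=\mathbb E|g(X,U)|^2$ and $\|g\|_\infty=\sup|g|$. The constant $C$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

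## 2 Setup

### 2.1 Generators and Energy Distance

Let $X\in[-c_0,c_0]^p$ and $Y\in\mathcal Y=[-c_0,c_0]^q$. The case $q=1$ is that of (1.1). A generator is a measurable $\mathcal Y$-valued function $g(x,u)$. The noise $U$ is uniform on $[0,1)^{\tilde d}$. Theorems 4.1 and 4.2 also cover any other bounded noise law: such a law is the image of $U$ under a fixed map, and composition with that map does not increase covering numbers.

The energy score is built from
$$h_g(x,y,u,u')=\tfrac12\big\{|g(x,u)-y|+|g(x,u')-y|-|g(x,u)-g(x,u')|\big\}.$$
For any function $f(x,y,u,u')$, put $\bar f(x,y)=\mathbb E f(x,y,U,U')$ and $\mathbb Pf=\mathbb E\bar f(X,Y)$, where $U,U'$ are independent.

Let $H=\{z:\langle\theta,z\rangle\le\tau\}$ be a random half-space, with $\theta$ uniform on the unit sphere and $\tau$ independently uniform on $[-c_0\sqrt q,c_0\sqrt q]$. It separates $z,z'\in\mathcal Y$ with probability $|z-z'|/\kappa$, where $\kappa$ depends only on $(c_0,q)$. Define
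$$F_g(x,H)=\Pr(g(x,U)\in H),\qquad F^\star(x,H)=\Pr(Y\in H\mid X=x).$$
Polarization gives
$$\bar h_g(x,y)=\kappa\,\mathbb E_H\{F_g(x,H)-\mathbf 1_H(y)\}^2.\tag{2.1}$$
Let $\bar h_\star$ be the same expression with $F^\star$ in place of $F_g$. The excess risk is
$$\Delta(g)=\mathbb P(\bar h_g-\bar h_\star)=\kappa\,\mathbb E\{F_g(X,H)-F^\star(X,H)\}^2.$$
For $q=1$, this is the integrated squared distance $\|F_g-F^\star\|_2^2$ between conditional distribution functions in (1.1).

### 2.2 Nested Stochastic Neural Networks

Let $\mathcal H_{\rm nn}(N)$ be the class of fully connected ReLU networks with input $(x,u)$, depth $L$, width $N$, parameters bounded by $B$, and outputs truncated to $\mathcal Y$. Put $d=\max\{p+\tilde d,q\}$. For $j\in[J]$, set
$$N_j=\lfloor 2^{j-J}N\rfloor,\qquad \mathcal G_j=\mathcal H_{\rm nn}(N_j),\qquad \delta_j=\frac{(N_jL)^2\log n}{n},$$
where $J$ is the largest integer for which $N_1\ge d$. Then $N_1<2d$ and
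$$0\in\mathcal G_1\subset\dots\subset\mathcal G_J=\mathcal H_{\rm nn}(N),\qquad 4\delta_j\le\delta_{j+1}\le9\delta_j.$$
Each class is compact under $\|\cdot\|_\infty$.

## 3 Method

### 3.1 Penalized Energy Loss

Fix $m_1\ge1$ and $m_2\ge2$, and let $m=m_1m_2$. Draw independent noises $U_{b,i,k}$, independently of the data, and define
$$\mathbb P_{n,m}f=\frac1{nm_1m_2(m_2-1)}\sum_{i\in[n]}\sum_{b\in[m_1]}\sum_{k\ne k'\in[m_2]}f(X_i,Y_i,U_{b,i,k},U_{b,i,k'}).$$
The loss $\mathsf R_{n,m}(g)=\mathbb P_{n,m}h_g$ is half the objective of Chai et al. Write $\|g\|_{n,m}^2=\mathbb P_{n,m}|g|^2$. Our penalty has two ingredients.

**Agreement across widths.** A *chain* is a sequence $\mathbf g=(g_1,\dots,g_j)$ with $j\le J$ and $g_k\in\mathcal G_k$. Its weighted length is
$$\hat\Gamma(\mathbf g)=\sqrt{\delta_1}+\sum_{k=2}^j\sqrt{\delta_k}\,\|g_k-g_{k-1}\|_{n,m}.$$

**Slope in the noise.** Suppose $q=1$ and fix $\Lambda\ge2c_0$. Let $v,v'$ denote the first coordinates of $u,u'$, and put
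$$a_g=\operatorname{sign}(v-v')\{g(x,u)-g(x,u')\},\qquad o_g=(a_g)_-+(a_g-\Lambda|v-v'|)_+.$$
Set $\hat O(g)=\mathbb P_{n,m}o_g$ and $O(g)=\mathbb Po_g$. Both vanish if $g(x,\cdot)$ is a nondecreasing $\Lambda$-Lipschitz function of $v$. For $q>1$, set $\hat O=O=\infty$.

The penalty charges the smaller of the two:
$$\operatorname{pen}(\mathbf g)=\delta_j+\min\Big\{\frac{\hat\Gamma(\mathbf g)}{\sqrt m},\ \hat O(g_j)+\frac{\Lambda\delta_j}{m}\Big\}.$$
The *penalized estimator* $\hat g$ is the last element of any chain that minimizes
$$\mathsf R_{n,m}(g_j)+\lambda\operatorname{pen}(\mathbf g)\tag{3.1}$$
to within $\delta_{\rm opt}$, over chains of all lengths. Since the widths grow geometrically, evaluating (3.1) costs a constant multiple of evaluating the unpenalized loss.

### 3.2 Re-indexing Two Draws

For each $i$, draw two noises $U_i,U_i'$ and a half-space $H_i$, all independently. Let $\xi_i$ be the sign $2\cdot\mathbf 1_{H_i}(Y_i)-1$, independently reversed with probability $1/4$. Define
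$$w_i(z)=1+\xi_i\{\mathbf 1_{H_i}(z)-\tfrac12\}\in\{\tfrac12,\tfrac32\},\qquad U_i^{(s)}=U_i+sU_i'\pmod 1,$$
and
$$\mathsf L_n(g,s)=\frac{\log s}{n}-\frac1n\sum_{i=1}^n\log w_i\big(g(X_i,U_i^{(s)})\big).\tag{3.2}$$
Let $(\check g,\check s)$ minimize (3.2) over $\mathcal H_{\rm nn}(N)\times[3^n]$ to within $\delta_{\rm opt}$. The *re-indexed estimator* is $\check g$. The integer $\check s$ is discarded.

## 4 Theoretical Analysis

### 4.1 Main Non-Asymptotic Results

We use the regularity condition behind (1.1), extended to vector responses.

**Condition 4.1 (Regularity).** For some constants $c_0,c_1\ge1$:

(a) The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.

(b) $(X,Y)\in[-c_0,c_0]^{p+q}$ almost surely.

(c) $\min\{L,n\}\ge3$, $N\ge d$, and $\log(\max\{B,1\}NL)\le c_1\log n$.

For $t>0$, let
$$\delta_a=\inf_{g\in\mathcal G_J}\Delta(g),\qquad \delta_s=\delta_J+\frac tn,\qquad r_t=\Big(\frac tn+\sqrt{\frac t{nm}}\Big)\mathbf 1\{t>n\delta_1\}.$$
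In particular, $r_t=0$ for $t\le10\log n$. We measure how well narrower networks reproduce $g$ by
$$\Gamma(g)=\sqrt{\delta_1}+\sum_{k<J}\sqrt{\delta_k}\,e_k(g),\qquad e_k(g)=\min_{\tilde g\in\mathcal G_k}\|g-\tilde g\|_2.$$

**Theorem 4.1.** *Assume Condition 4.1. There is $\lambda_0=\lambda_0(c_0,c_1,q)$ such that the following holds for every $\lambda\ge\lambda_0$ and $t>0$. With probability at least $1-Ce^{-t}$, for all $j\in[J]$ and $g\in\mathcal G_j$,*
$$\Delta(\hat g)\le3\Delta(g)+C\Big[\delta_j+\min\Big\{\frac{\Gamma(g)}{\sqrt m},\ O(g)+\frac{\Lambda\delta_j}{m}\Big\}+r_t\Big]+2\delta_{\rm opt}.\tag{4.1}$$
*The constant $C$ depends only on $(c_0,c_1,q,\lambda)$.*

**Remark 1.** Every $g$ satisfies $\Gamma(g)\lesssim\sqrt{\delta_J}$, and $r_t\le\delta_s+\sqrt{\delta_s/m}$. Taking $j=J$ therefore recovers (1.1) for every law and every $(m_1,m_2)$. The gain is that the complexity of each width is now multiplied by an approximation error $e_k(g)$.

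**Remark 2.** Let $q=1$ and let $g(x,\cdot)$ be a nondecreasing function of $v$. If it is $\Lambda$-Lipschitz for a constant $\Lambda$, the minimum in (4.1) is absorbed by $\delta_j$, even when $m=2$. Without a Lipschitz bound, only pairs with $|v-v'|<2c_0/\Lambda$ contribute to $O(g)$, so
$$O(g)\le2\int_0^{2c_0/\Lambda}2c_0w\,dw=\frac{(2c_0)^3}{\Lambda^2}.$$
For $\delta_J\le1$, the choice $\Lambda=2c_0(m/\delta_J)^{1/3}$ bounds the minimum by $C(\delta_J/m)^{2/3}$. This improves the exponent $1/2$ in (1.1).

The next result removes the Monte Carlo term regardless of the structure of the comparison network.

**Theorem 4.2.** *Assume Condition 4.1. There is $C=C(c_0,c_1,q)$ such that, for every $t>0$, with probability at least $1-Ce^{-t}$,*
$$\Delta(\check g)\le C(\delta_a+\delta_s+\delta_{\rm opt}).$$

**Remark 3.** For $q=1$, the class, the error metric, $\delta_a$ and $\delta_s$ are exactly those of (1.1). One evaluation of (3.2) takes $n$ forward passes. However, its minimization includes a search over exponentially many integers, so Theorem 4.2 does not provide a faster algorithm. Both theorems, like (1.1), concern approximate global minimizers. We do not claim either bound for the unpenalized energy minimizer.

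### 4.2 Adapting to Low-dimensional Structures

Fix a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. A *hierarchical composition model* consists of functions formed from the coordinates by a fixed number of layers of composition. Each component is a $k$-variate function in a fixed Hölder ball of order $\beta$, for some $(\beta,k)\in\mathcal P$. Its dimension-adjusted smoothness is $\gamma=\min_{\mathcal P}\beta/k$.

In this subsection, $N=\max\{\lceil\sqrt n\rceil,d\}$ and $B=n^c$, and $L,c,\lambda$ are sufficiently large constants. The width is not tuned to $\gamma$. Constants may depend on the model and on $\Lambda$.

**Condition 4.2 (Quantile model).** The response is scalar, and its conditional quantile function $Q^\star(x,v)$ belongs to a hierarchical composition model with smoothness $\gamma$. Its conditional distribution function is $c_2$-Lipschitz in $y$.

This is the model of Chai et al. (2026, Corollary 4.2). Since every $\beta\ge1$, the function $Q^\star$ is Lipschitz in $v$, with some constant $\Lambda^\star$.

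**Corollary 4.3.** *Assume Conditions 4.1 and 4.2, and fix $\Lambda\ge2\max\{c_0,\Lambda^\star\}$. For every $m\ge2$, with probability at least $1-Cn^{-10}$,*
$$\|F_{\hat g}-F^\star\|_2^2\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2\gamma}{2\gamma+1}}+\delta_{\rm opt}.$$

We next drop monotonicity and allow any $q$.

**Condition 4.3 (Generator model).** The law of $Y$ given $X=x$ is that of $g^\star(x,U)$, where each coordinate of $g^\star$ belongs to a hierarchical composition model with smoothness $\gamma$.

Put $\rho=2\gamma$ if the projections $\langle\theta,Y\rangle$, $|\theta|=1$, have uniformly bounded conditional densities. Otherwise put $\rho=\gamma$.

**Corollary 4.4.** *Assume Conditions 4.1 and 4.3. For every $m\ge2$, with probability at least $1-Cn^{-10}$,*
$$\Delta(\hat g)\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{\rho}{\rho+1}}+\sqrt{\frac{\log^3n}{nm}}+\delta_{\rm opt}.$$
*The estimator $\check g$, with width of order $(n/\log n)^{1/(2\rho+2)}$, satisfies this bound without the middle term.*

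Thus $\hat g$ attains the first term with two draws when $\rho<1$. For $\rho\ge1$, it suffices to take $m\gtrsim n^{(\rho-1)/(\rho+1)}\log^3n$, whereas (1.1) asks for about $n^{\rho/(\rho+1)}$. The table gives the exponent $a$ in the bound $n^{-a}$ for two draws, ignoring logarithms.

| Model | Earlier bounds for the energy minimizer | $\hat g$ | $\check g$ |
|---|---|---|---|
| Condition 4.2 | $\frac{2\gamma}{4\gamma+1}$, from (1.1) | $\frac{2\gamma}{2\gamma+1}$ | $\frac{2\gamma}{2\gamma+1}$ |
| Condition 4.3 | $\frac{\gamma}{2\gamma+1}$, Chen et al. (2026) | $\min\{\frac{\gamma}{\gamma+1},\frac12\}$ | $\frac{\gamma}{\gamma+1}$ |

### 4.3 A Lower Bound on the Monte Carlo Error

An *$m$-query selector* receives the data and black-box access to generators $g_0,\dots,g_K$. For each $(k,i)$, it may evaluate $g_k(X_i,\cdot)$ at $m$ adaptively chosen points. It may randomize, and it returns an index $\hat k$.

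**Theorem 4.5.** *Let $X$ be uniform on $[0,1]$, and let $q=1$ and $\tilde d=c_0=2$. There is a generator $g_0$ with the following property. Suppose $K\ge16$, $0<r\le1$ and $r^2nm\ge\log K$. For every $m$-query selector, there are generators $g_1,\dots,g_K$ with $\|g_k-g_0\|_\infty\le r$, one of which generates the data, such that*
$$\Pr\Big\{\Delta(g_{\hat k})\ge\frac r{30}\sqrt{\frac{\log K}{nm}}\Big\}\ge\frac14.$$

A class of entropy $\log K\asymp n\delta_k$, at distance $r$ from a smaller class, can therefore cost $r\sqrt{\delta_k/m}$. This is the form of each summand of $\Gamma(g)/\sqrt m$. Taking $K=16$ and $r=1$ gives the order $(nm)^{-1/2}$ in Corollary 4.4.

The hard generators are not small networks. The theorem limits guarantees that use only covering numbers and $m$ evaluations per observation, as Theorem 4.1 does. It is not a lower bound for $\mathcal H_{\rm nn}$ itself. The estimator $\check g$ falls outside its scope because varying $s$ exposes further noise values.

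## Appendix A. Proof of Theorem 4.1

Write $\epsilon_j=\delta_j+t/n$, so that $\epsilon_j\le2\delta_j+r_t$. Define the simulation error
$$\chi(g)=\mathbb P_{n,m}(h_g-\bar h_g).$$
The proof rests on two propositions. The first collects concentration bounds. The second shows that the penalty controls $\chi$, up to a shift common to all candidates.

**Proposition A.1.** *There is $C_1=C_1(c_0,c_1,q)\ge1$ such that, with probability at least $1-8e^{-t}$, for all $j\in[J]$ and $g,\tilde g\in\mathcal G_j$,*
$$|\mathbb P_{n,m}(\bar h_g-\bar h_\star)-\Delta(g)|\le\tfrac14\Delta(g)+C_1\epsilon_j,\tag{A.1}$$
$$|\chi(g)-\chi(\tilde g)|\le C_1\big\{\sqrt{\epsilon_j/m}\,\|g-\tilde g\|_2+\epsilon_j\big\},\tag{A.2}$$
$$\big|\|g-\tilde g\|_{n,m}^2-\|g-\tilde g\|_2^2\big|\le\tfrac12\|g-\tilde g\|_2^2+C_1\epsilon_j,\tag{A.3}$$
$$|\hat O(g)-O(g)|\le\tfrac12O(g)+C_1\epsilon_j\quad\text{if }q=1.\tag{A.4}$$

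**Proposition A.2.** *There are a deterministic generator $g^\circ$ and a constant $C=C(c_0,c_1,q)$ such that, with probability at least $1-10e^{-t}$, the bounds (A.1)–(A.4) hold and every chain $\mathbf g=(g_1,\dots,g_j)$ satisfies*
$$|\chi(g_j)-\chi(g^\circ)|\le\tfrac14\Delta(g_j)+C\{\operatorname{pen}(\mathbf g)+r_t\}.$$

We first deduce the theorem. Work on this event and put $Z=\mathbb P_{n,m}\bar h_\star+\chi(g^\circ)$. For every $g$,
$$\mathsf R_{n,m}(g)-Z=\mathbb P_{n,m}(\bar h_g-\bar h_\star)+\chi(g)-\chi(g^\circ).$$
Hence, for a suitable $\lambda_0$, every chain satisfies
$$|\mathsf R_{n,m}(g_j)-Z-\Delta(g_j)|\le\tfrac12\Delta(g_j)+\lambda_0\{\operatorname{pen}(\mathbf g)+r_t\}.$$
Apply the lower estimate to the selected chain and the upper estimate to an arbitrary chain $\mathbf g$. Since $\lambda\ge\lambda_0$, approximate optimality gives
$$\Delta(\hat g)\le3\Delta(g_j)+4\lambda\{\operatorname{pen}(\mathbf g)+r_t\}+2\delta_{\rm opt}.\tag{A.5}$$

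Given $g\in\mathcal G_j$, take $g_j=g$, and let $g_k$ attain $e_k(g)$ for $k<j$. Nestedness gives $\|g_k-g_{k-1}\|_2\le2e_{k-1}(g)$. By (A.3) and the geometric growth of $\delta_k$,
$$\hat\Gamma(\mathbf g)\le\sqrt{\delta_1}+C\sum_{k=2}^j\sqrt{\delta_k}\{e_{k-1}(g)+\sqrt{\epsilon_k}\}\le C\{\Gamma(g)+\epsilon_j\}.$$
If $q=1$, then (A.4) also gives $\hat O(g)\le\frac32O(g)+C_1\epsilon_j$. Substituting these bounds into (A.5) proves (4.1). ∎

### A.1 Proof of Proposition A.1

A network in $\mathcal G_j$ has at most $4LN_j^2$ parameters. Under Condition 4.1, the map from parameters to functions is $n^{CL}$-Lipschitz in the supremum norms (Chai et al., 2026, Appendix A.1, applied to each output). Discretizing the parameters gives a $1/n$-net $\mathcal N_j\subset\mathcal G_j$ with
$$\log|\mathcal N_j|\le Cn\delta_j.\tag{A.6}$$

For a bounded $f$, the statistic $\mathbb P_{n,m}f$ is an average of $n$ independent, identically distributed terms. Each term is an average, over permutations of $[m_2]$, of means over $m_1\lfloor m_2/2\rfloor\ge m/3$ disjoint noise pairs. Conditioning on $(X_i,Y_i)$ and using Jensen's inequality bounds its variance by
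$$\sigma^2(f)=\mathbb P\bar f^2+3\,\mathbb Pf^2/m.$$

Consider a family $f=f_{g,\tilde g}$ that is bounded by a constant and is Lipschitz in $(g,\tilde g)$ for the supremum norms. Apply Bernstein's inequality to each pair in $\mathcal N_j^2$, with failure probability $2e^{-t-j}|\mathcal N_j|^{-2}$. Since $j\le n\delta_j$, a union bound shows that, with probability at least $1-2e^{-t}$,
$$|(\mathbb P_{n,m}-\mathbb P)f|\le C\{\sqrt{\epsilon_j}\,\sigma(f)+\epsilon_j\}\tag{A.7}$$
for all $j$ and all such pairs. Moving to a nearest net pair changes both the left side and $\sigma(f)$ by at most $C/n$. As $\epsilon_j\ge1/n$, the bound extends to all of $\mathcal G_j^2$.

We apply (A.7) to four families.

1. For $f=\bar h_g-\bar h_\star$, identity (2.1) gives $|f|\le2\kappa\,\mathbb E_H|F_g-F^\star|$. Thus $\sigma^2(f)\le C\Delta(g)$.
2. For $f=(h_g-\bar h_g)-(h_{\tilde g}-\bar h_{\tilde g})$, we have $\bar f=0$. Also $|h_g-h_{\tilde g}|\le|g-\tilde g|(x,u)+|g-\tilde g|(x,u')$. Thus $\sigma^2(f)\le12\|g-\tilde g\|_2^2/m$.
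3. For $f=|g-\tilde g|^2(x,u)$, boundedness and nonnegativity give $\sigma^2(f)\le C\,\mathbb Pf$.
4. For $f=o_g$, the same variance bound holds. Whatever $\Lambda$ is, $0\le o_g\le2c_0$ and $o_g$ is $2$-Lipschitz in $g$.

The second family gives (A.2). The others give (A.1), (A.3) and (A.4) by the arithmetic–geometric mean inequality. ∎

### A.2 Proof of Proposition A.2

The following lemma converts closeness in law into closeness of generators.

**Lemma A.3.** *If $q=1$ and $\Lambda\ge2c_0$, then any two generators satisfy*
$$\|g-\tilde g\|_2^2\le2\Lambda\big\{\|F_g-F_{\tilde g}\|_2^2+O(g)+O(\tilde g)\big\}.$$

For $q>1$, take $g^\circ=0$. For $q=1$, let $(j^\circ,g^\circ)$ minimize the deterministic function
$$\Phi(j,g)=\tfrac18\{\Delta(g)+O(g)\}+16C_1^2(1+\Lambda/m)\delta_j,\qquad j\in[J],\ g\in\mathcal G_j.$$
A minimizer exists by compactness. Bernstein's inequality, with the variance bound of Section A.1, gives
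$$|\chi(g^\circ)|\le C\{\sqrt{t/(nm)}+t/n\}\tag{A.8}$$
with probability at least $1-2e^{-t}$. Work on the intersection of this event with that of Proposition A.1. We prove the claim for each entry of the minimum in the penalty.

**The chain length.** Let $k_0$ be the largest $k\le j$ with $\delta_k<t/n$. Put $k_0=1$ if there is none. Since $\chi(0)=0$, inequalities (A.2) and (A.8) give
$$|\chi(g_{k_0})|+|\chi(g^\circ)|\le C\{\sqrt{\epsilon_{k_0}/m}+\epsilon_{k_0}\}\le
\begin{cases}C\{\sqrt{\delta_1/m}+\delta_1\},&t\le n\delta_1,\\ Cr_t,&t>n\delta_1.\end{cases}\tag{A.9}$$
For $k_0<k\le j$, we have $\epsilon_k\le2\delta_k$. By (A.2) and (A.3),
$$|\chi(g_k)-\chi(g_{k-1})|\le C\big\{\sqrt{\delta_k/m}\,\|g_k-g_{k-1}\|_{n,m}+\delta_k\big\}.$$
Summing, and using $\sum_{k\le j}\delta_k\le\frac43\delta_j$, yields
$$|\chi(g_j)-\chi(g^\circ)|\le C\big\{\hat\Gamma(\mathbf g)/\sqrt m+\delta_j+r_t\big\}.$$

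**The slope term.** Let $q=1$. If $\delta_j<t/n$, then $k_0=j$ and (A.9) already gives the bound $Cr_t$. Otherwise put $j'=\max\{j,j^\circ\}$, so that $\epsilon_{j'}\le2\delta_{j'}$, and let
$$\Sigma=\Delta(g_j)+O(g_j)+\Delta(g^\circ)+O(g^\circ).$$
Lemma A.3 and the triangle inequality give $\|g_j-g^\circ\|_2^2\le4\Lambda\Sigma$. Applying (A.2) in $\mathcal G_{j'}$,
$$\begin{aligned}|\chi(g_j)-\chi(g^\circ)|&\le C_1\sqrt{8\Lambda\delta_{j'}\Sigma/m}+2C_1\delta_{j'}\\
&\le\tfrac18\Sigma+16C_1^2(1+\Lambda/m)\delta_{j'}\\
&\le\Phi(j,g_j)+\Phi(j^\circ,g^\circ)\le2\Phi(j,g_j).\end{aligned}$$
By (A.4), $O(g_j)\le2\hat O(g_j)+4C_1\delta_j$. Therefore
$$2\Phi(j,g_j)\le\tfrac14\Delta(g_j)+C\{\hat O(g_j)+\Lambda\delta_j/m+\delta_j\}.$$
Taking the smaller of the two bounds proves the proposition. ∎

### A.3 Proof of Lemma A.3

Let $X,U,U'$ be independent, and let $V,V'$ be the first coordinates of $U,U'$. Put $\zeta=\operatorname{sign}(V-V')$ and $W=|V-V'|$. Write $a=a_g$, $\tilde a=a_{\tilde g}$, and
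$$b=\zeta\{g(X,U)-\tilde g(X,U')\},\qquad D=(g-\tilde g)(X,U),\qquad D'=(g-\tilde g)(X,U').$$
Exchanging $U$ and $U'$ reverses $\zeta$, so $\mathbb Eb=\frac12(\mathbb Ea+\mathbb E\tilde a)$. The energy identity and $|z|=z+2z_-$ then give
$$\|F_g-F_{\tilde g}\|_2^2=\mathbb E|b|-\tfrac12\mathbb E|a|-\tfrac12\mathbb E|\tilde a|=2\mathbb Eb_--\mathbb Ea_--\mathbb E\tilde a_-.\tag{A.10}$$
Since $b=\zeta D+\tilde a=\zeta D'+a$,
$$(-\zeta D-\Lambda W)_+\le b_-+(\tilde a-\Lambda W)_+,\qquad(-\zeta D'-\Lambda W)_+\le b_-+(a-\Lambda W)_+.$$
By the same exchange, the second left side has the same mean as $(\zeta D-\Lambda W)_+$. Adding the two expectations and using (A.10),
$$\mathbb E(|D|-\Lambda W)_+\le\|F_g-F_{\tilde g}\|_2^2+O(g)+O(\tilde g).$$
Finally, $\Pr(W\le z\mid X,U)\ge z$ for $z\in[0,1]$, and $|D|\le2c_0\le\Lambda$. Hence
$$\mathbb E\big[(|D|-\Lambda W)_+\mid X,U\big]=\int_0^{|D|}\Pr(W\le z/\Lambda\mid X,U)\,dz\ge\frac{D^2}{2\Lambda}.$$
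Taking expectations proves the lemma. ∎

## Appendix B. Proof of Theorem 4.2

We may assume $t\ge1$. Let $\mathcal F$ be generated by $(X_i,H_i,\xi_i)_{i\le n}$. Define
$$p_{g,i}=\mathbb E_U\,w_i(g(X_i,U))=1+\xi_i\{F_g(X_i,H_i)-\tfrac12\},$$
and define $p_{\star,i}$ in the same way from $F^\star$. Put
$$\ell_{g,i}=\log(p_{\star,i}/p_{g,i}),\qquad A_n=-\frac1n\sum_i\log p_{\star,i}.$$

Given $(X_i,H_i)$, the mass function of $\xi_i$ is $p_{\star,i}/2$. The conditional mean of $\ell_{g,i}$ is therefore a Kullback–Leibler divergence between two Bernoulli laws. Their parameters lie in $[1/4,3/4]$ and differ by $|F_g-F^\star|/2$. Pinsker's inequality, the $\chi^2$ upper bound, and $|\ell_{g,i}|\le2|F_g-F^\star|$ give
$$\frac{\Delta(g)}{2\kappa}\le\mathbb E\ell_{g,i}\le\frac{4\Delta(g)}{3\kappa},\qquad\mathbb E\ell_{g,i}^2\le\frac{4\Delta(g)}{\kappa}.\tag{B.1}$$

**An upper bound on the minimum.** Let $g$ attain $\delta_a$. For every integer $s\ge1$, define
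$$T_s=\prod_{i=1}^n\frac{w_i(g(X_i,U_i^{(s)}))}{p_{g,i}}.$$
The variable $U_i^{(s)}$ is uniform and independent of $U_i'$. For $s'\ne s$, the increment $(s'-s)U_i'$ is uniform modulo one. Hence, given $\mathcal F$, the $T_s$ are identically distributed and pairwise independent, with mean one.

Let $M=\sum_{s\ge1}\mathbf 1\{T_s\ge se^{-t}\}$. This is a finite sum because $T_s\le3^n$. We have
$$\mathbb E[M\mid\mathcal F]=\mathbb E\big[\lfloor e^tT_1\rfloor\mid\mathcal F\big]\ge e^t-1,\qquad\operatorname{Var}(M\mid\mathcal F)\le\mathbb E[M\mid\mathcal F].$$
By Chebyshev's inequality, $M\ge1$ with probability at least $1-2e^{-t}$. On that event, some $s$ satisfies
$$\mathsf L_n(g,s)\le A_n+\frac1n\sum_i\ell_{g,i}+\frac tn.$$
If $s>3^n$, then $\mathsf L_n(g,1)\le\mathsf L_n(g,s)$, so we may take $s\in[3^n]$. Bernstein's inequality and (B.1) now show that, with probability at least $1-3e^{-t}$,
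$$\mathsf L_n(\check g,\check s)\le A_n+C(\delta_a+t/n)+\delta_{\rm opt}.\tag{B.2}$$

**A uniform lower bound.** For $g$ in the net $\mathcal N_J$ of (A.6), define
$$w_i^+(z)=\sup_{|z'-z|\le1/n}w_i(z'),\qquad p_{g,i}^+=\mathbb E_U\,w_i^+(g(X_i,U)),\qquad\ell_{g,i}^+=\log(p_{\star,i}/p_{g,i}^+).$$
The values $w_i^+(z)$ and $w_i(z)$ differ only when $z$ is within $1/n$ of the boundary of $H_i$. For fixed $z$, this has probability at most $1/n$. Thus $\mathbb E(p_{g,i}^+-p_{g,i})\le1/n$. Moreover,
$$0\le\ell_{g,i}-\ell_{g,i}^+\le2(p_{g,i}^+-p_{g,i})\le2.$$
Together with (B.1), these facts give
$$\mathbb E\ell_{g,i}^+\ge\frac{\Delta(g)}{2\kappa}-\frac2n,\qquad\mathbb E(\ell_{g,i}^+)^2\le C\Big\{\Delta(g)+\frac1n\Big\}.$$
Bernstein's inequality and (A.6) imply that, with probability at least $1-e^{-t}$,
$$\frac1n\sum_i\ell_{g,i}^+\ge\frac{\Delta(g)}{4\kappa}-C\delta_s\qquad\text{for all }g\in\mathcal N_J.\tag{B.3}$$

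Each product in the next display has conditional mean one given $\mathcal F$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$\sum_{g\in\mathcal N_J}\sum_{s\le3^n}\frac1s\prod_{i=1}^n\frac{w_i^+(g(X_i,U_i^{(s)}))}{p_{g,i}^+}\le e^t|\mathcal N_J|(1+n\log3)\le e^{Cn\delta_s}.\tag{B.4}$$
Choose $g\in\mathcal N_J$ within $1/n$ of $\check g$. Then $w_i(\check g)\le w_i^+(g)$ pointwise, and $|\Delta(g)-\Delta(\check g)|\le2/n$. Taking the logarithm of the $(g,\check s)$ term of (B.4) and applying (B.3),
$$\mathsf L_n(\check g,\check s)\ge A_n+\frac1n\sum_i\ell_{g,i}^+-C\delta_s\ge A_n+\frac{\Delta(\check g)}{4\kappa}-C\delta_s.$$
Comparison with (B.2) proves the theorem. ∎

## Appendix C. Proofs of the Rates

We use the approximation theorem of Fan and Gu (2024). Let $f$ belong to a hierarchical composition model with smoothness $\gamma$ on a bounded cube. There are constants $L_0,C$ such that, for every integer $K\ge2$, some ReLU network of depth $L_0$, width at most $CK$, and parameters bounded by $CK^C$ approximates $f$ uniformly within $CK^{-2\gamma}$.

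Apply this to each coordinate of $g^\star$. Under Condition 4.2, take $g^\star(x,u)=Q^\star(x,v)$. After padding the depth and truncating the output, we obtain $g_k\in\mathcal G_k$ with
$$\|g_k-g^\star\|_\infty\le\eta_k:=CN_k^{-2\gamma},\qquad k\in[J].$$
Small widths are covered by enlarging $C$.

For the half-space $H$ with parameters $(\theta,\tau)$,
$$|F_{g_k}-F^\star|(x,H)\le\Pr\big(|\langle\theta,Y\rangle-\tau|\le\eta_k\mid X=x\big).$$
The right side is at most one, and its average over $\tau$ is at most $C\eta_k$. Under bounded projected densities, it is at most $C\eta_k$ everywhere. In either case, $\Delta(g_k)\lesssim N_k^{-2\rho}$. Condition 4.2 corresponds to $\rho=2\gamma$.

Take $t=10\log n$, and choose $j$ with $N_j\asymp(n/\log n)^{1/(2\rho+2)}$. Then $r_t=0$ and
$$\Delta(g_j)+\eta_j^2+\delta_j\lesssim(\log n/n)^{\rho/(\rho+1)}.\tag{C.1}$$

### C.1 Proof of Corollary 4.3

With $W=|V-V'|$, the assumptions give $W/c_2\le a_{g^\star}\le\Lambda W/2$. Also $|a_{g_j}-a_{g^\star}|\le2\eta_j$. Since $W$ has density at most two,
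$$O(g_j)\le\mathbb E(2\eta_j-W/c_2)_++\mathbb E(2\eta_j-\Lambda W/2)_+\le(4c_2+8/\Lambda)\eta_j^2.$$
The second entry of the minimum in (4.1), together with (C.1), gives the result. ∎

### C.2 Proof of Corollary 4.4

We have $e_k(g_j)\le2\eta_k$ for $k<j$, and $e_k(g_j)=0$ for $k\ge j$. Hence
$$\Gamma(g_j)\lesssim\sqrt{\frac{\log n}{n}}\Big(1+\sum_{k<j}N_k^{1-2\gamma}\Big).$$
If $\gamma\ge1/2$, the sum is at most $J\lesssim\log n$, so $\Gamma(g_j)\lesssim\sqrt{\log^3n/n}$. If $\gamma<1/2$, the terms grow geometrically, so
$$\Gamma(g_j)\lesssim\sqrt{\delta_j}\,\eta_j\le\delta_j+\eta_j^2.$$
The first entry of the minimum in (4.1), together with (C.1), proves the bound for $\hat g$. The bound for $\check g$ follows from Theorem 4.2 and the same approximation estimate at the stated width. ∎

## Appendix D. Proof of Theorem 4.5

**Construction.** Let $f(y)=\cos^2(\pi y/2)\mathbf 1\{|y|\le1\}$, with distribution function $F$. Set $g_0(x,u)=F^{-1}(u_1)$ and
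$$S=\big\lceil\pi r\sqrt{2nm/\log K}\big\rceil\le6r\sqrt{nm/\log K}.$$
Divide the range of $x$ into $A$ equal cells, and the range of $u_2$ into $S$ equal cells. Draw independent uniform signs $b_k(a,s)$ for $k\in[K]$, $a\in[A]$ and $s\in[S]$. When $x$ lies in cell $a$ and $u_2$ lies in cell $s$, put
$$g_k(x,u)=g_0(x,u)+r\,b_k(a,s).$$
Draw $k^\star$ uniformly from $[K]$, and generate the data from $g_{k^\star}$.

Write $f_\pm=f(\cdot\mp r)$, $f_0=(f_++f_-)/2$, and $\psi=(f_+-f_-)/(f_++f_-)$, with $0/0=0$. Let $\bar b_k(a)=S^{-1}\sum_sb_k(a,s)$. On cell $a$, the generator $g_k$ has density $f_0\{1+\bar b_k(a)\psi\}$. Furthermore,
$$\int\psi^2f_0\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le4r^2\int\{(\sqrt f)'\}^2=\pi^2r^2.\tag{D.1}$$

**Separation.** Let $G=\{F(\cdot-r)-F(\cdot+r)\}/2$. It is supported in $[-2,2]$ and has integral $-r$, so $\int G^2\ge r^2/4$. On cell $a$, the distribution functions of $g_k$ and $g_l$ differ by $\{\bar b_k(a)-\bar b_l(a)\}G$ for $k,l\ge1$. Those of $g_k$ and $g_0$ differ by $\bar b_k(a)G$ plus an odd function. That function is orthogonal to $G$, which is even.

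As $A\to\infty$, the averages over $a$ of $\{\bar b_k(a)-\bar b_l(a)\}^2$, for $k\ne l$, and of $\bar b_k(a)^2$ converge to $2/S$ and $1/S$. We can therefore choose $A$ so large that the failure probabilities of the following events sum to at most $1/4$:

1. The $X_i$ fall in distinct cells.
2. Every two distinct generators satisfy $\|F_{g_k}-F_{g_l}\|_2^2\ge r^2/(5S)$.

**Information available to the selector.** Condition on covariates in distinct cells $a_1,\dots,a_n$. Given the responses and $k^\star$, the rows $b_k(a_i,\cdot)$ are independent. Each row is exchangeable, because the likelihood depends on it only through its mean. Reading new entries adaptively therefore gives answers with the same law as reading each row from left to right.

Consequently, with $m'=\min\{m,S\}$, the selector can be simulated from the responses and the first $m'$ entries of each row. Let $P_k$ be the law of these variables when $k^\star=k$. Let $P_0$ be the law under which all of them are independent, with uniform signs and $Y_i\sim f_0$. Averaging over the unread signs gives
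$$\frac{dP_k}{dP_0}=\prod_{i=1}^n\Big\{1+\frac{\psi(Y_i)}{S}\sum_{s\le m'}b_k(a_i,s)\Big\}.$$
By (D.1) and the choice of $S$, its second moment under $P_0$ is at most
$$\exp(\pi^2r^2nm/S^2)\le\sqrt K.$$
Two applications of the Cauchy–Schwarz inequality yield
$$\frac1K\sum_{k=1}^KP_k(\hat k=k)\le\frac{K^{1/4}}{K}\sum_{k=1}^K\sqrt{P_0(\hat k=k)}\le K^{-1/4}\le\frac12.$$

Thus, with probability at least $1/4$, the selector errs and the generators are separated. On that event,
$$\Delta(g_{\hat k})\ge\frac{r^2}{5S}\ge\frac r{30}\sqrt{\frac{\log K}{nm}}.$$
This probability is an average over the signs and $k^\star$, so the same bound holds for some fixed choice of them. ∎
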